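# Making the Joint Frequencies of Fictitious Play Robust by Adding Rarely Used Strategies

Claude

*Autonomous unpublished manuscript*

Fictitious play can converge to a mixed-strategy equilibrium while its joint frequencies violate independence, but the classical examples rest on exact symmetries. This paper asks which such limits can be made robust. Take any two-player game, or any polymatrix game, and any tie-free path of fictitious play that converges to a completely mixed equilibrium. Fix a cluster point of its joint frequencies and $\varepsilon>0$. Strategies can be added so that, in every game near the enlarged one, fictitious play from uniform priors converges to a Nash equilibrium at rate $1/t$, and its joint frequencies converge to within $\varepsilon$ of the given point. The added strategies are rarely played, and their payoffs have a bound independent of $\varepsilon$. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

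## 1. INTRODUCTION

A troublesome example in the theory of learning is usually set aside once it is shown not to be generic. Jordan (1993) contains two candidates for this treatment. The first is a battle of the sexes, due to Young (1993), in which the marginal frequencies converge to the mixed equilibrium although the players miscoordinate in every period (see also Fudenberg and Kreps, 1993). Jordan points out that a slight asymmetry in the payoffs destroys it. The second is the stable manifold of his three-player matching-pennies game. On this line segment the players can move in lockstep toward the equilibrium, while off it they are carried to a limit cycle.

Later work supports the impression that such paths are accidents. Fudenberg and Levine (1995) and Monderer *et al.* (1997) showed that realized payoffs agree asymptotically with expected payoffs whenever switches are infrequent, and the latter proved this agreement for every continuous-time path. Sela and Herreiner (1999) showed that fictitious players almost surely come to coordinate in $2\times2$ pure coordination games. Krishna and Sjöström (1998) showed that continuous-time fictitious play generically cannot converge cyclically to an equilibrium in which both players use more than two strategies. One might therefore hope for a general account of the correlations that survive a perturbation of payoffs.

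This paper asks which of them survive if the players also have other strategies, with bounded payoffs, which they hardly ever use. Section 2 answers that, up to an arbitrarily small error, all of them do. The result covers every tie-free path converging to a completely mixed equilibrium of a polymatrix game, and so of any two-player game. It produces an open set of larger games in which fictitious play from uniform priors converges and has nearly the same joint frequencies. The path need not be periodic or stable, and it may converge slowly. Section 3 applies the result to both of Jordan's paths. Section 4 reduces the theorem to periodic paths and explains the construction, which is carried out in the appendix.

The closest constructions are those of Wang (2025) and Abernethy *et al.* (2026), who add strategies to particular zero-sum games in order to slow convergence. We borrow their use of a setup strategy to install initial scores, and from the second paper the use of strategies that detect the end of a stretch of play and reset the scores. Their paths are designed for one exact payoff matrix. Here the payoffs are perturbed arbitrarily, so errors accumulate in every period, and the play itself must detect and correct them. This includes errors in the scores of the strategies that do the correcting.

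## 2. ROBUST JOINT FREQUENCIES

2.1. DEFINITIONS. There are $N\ge2$ players, indexed mod $N$, with finite strategy sets $S_k$ and payoffs $\pi_k$ on $S=\prod_kS_k$. Each player's strategies carry nonnegative *initial weights*, with the same total $t_0>0$ for all players. After $t$ periods, the *expectation* $p_k(t)$ of player $k$'s play is the vector of his weights plus his play counts, divided by $t_0+t$. In *fictitious play*, each player chooses in period $t+1$ a strategy $i$ with the highest *score*

$$(t_0+t)\,\pi_k(i,p_{-k}(t)),$$

where the expectations of the other players are combined independently. A path is *tie-free* if every choice is unique. If all players have equally many strategies and all weights equal 1, the process is naive Bayesian learning from *uniform priors*.

A game is *polymatrix* if $\pi_k(s)=\sum_{l\ne k}G_{kl}(s_k,s_l)$. In such a game the profile $s$ adds

$$\sum_{l\ne k}G_{kl}(\cdot,s_l)\tag{2.1}$$

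to player $k$'s vector of scores.

2.2. *Assumption.* The game $G$ is polymatrix, and $\mu$ is a cluster point of the joint frequencies along a tie-free path of fictitious play in $G$. The marginals of $\mu$ leave every player indifferent among all of his strategies.

The last condition holds whenever the path converges to a completely mixed equilibrium.

2.3. THEOREM. *Under Assumption 2.2 there is a number $B$, depending only on $G$ and the initial weights, with the following property. For every $\varepsilon>0$ there exist a polymatrix game $\hat G$, containing $G$ as a subgame and having payoffs bounded by $B$, and a neighborhood $U$ of $\hat G$ in the space of all $N$-player games with the same strategy sets, such that in every game in $U$, along every path of fictitious play from uniform priors:*

(a) *expectations converge to a Nash equilibrium of that game, with error $O(1/t)$;*

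(b) *the joint frequencies converge, with error $O(1/t)$, to a distribution within $\varepsilon$ of $\mu$ in total variation; and*

(c) *every profile in $S$ that is played occurs on the original path.*

*The limits do not depend on how ties are broken.*

2.4. *Remarks.* The proof is given in Section 4 and the appendix. The bound $B$ is what gives the theorem its content. Because it is independent of $\varepsilon$, the added strategies make a vanishing contribution to payoffs as well as to frequencies. For the same reason, some equilibrium condition on $\mu$ is necessary. If (a) and (b) hold with a fixed $B$, letting $\varepsilon\to0$ shows that the marginals of $\mu$ form an equilibrium of $G$.

The games in $U$ need not be polymatrix. The proof also allows all initial weights sufficiently close to the uniform ones. It does not give convergence from arbitrary priors, and $\hat G$ may have other equilibria. The game $\hat G$ is very large, and $U$ is very small.

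## 3. TWO EXAMPLES

3.1. *The Battle of the Sexes.* Consider the bimatrix

| | L | R |
|---|---|---|
| T | $0,\ 0$ | $1,\ \sqrt2$ |
| B | $\sqrt2,\ 1$ | $0,\ 0$ |

with initial weight 1 on T and on L, and 0 elsewhere. Jordan (1993, Section 3) shows that the path is tie-free, that it uses only (T, L) and (B, R), and that the frequency of (T, L) tends to $(1+\sqrt2)^{-1}$. The marginals converge to the mixed equilibrium, whose payoff is $2-\sqrt2$.

3.2. COROLLARY. *For every $\varepsilon>0$ there is a game containing this one, and a neighborhood of it, throughout which fictitious play from uniform priors behaves as follows. Expectations converge to an equilibrium within $\varepsilon$ of the mixed equilibrium above. The profiles* (T, R) *and* (B, L) *are never played. Each player's equilibrium payoff is within $\varepsilon$ of $2-\sqrt2$, but his average payoff converges to a number within $\varepsilon$ of $0$.*

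*Proof.* Apply Theorem 2.3 with a smaller $\varepsilon$, shrink $U$, and use the bound $B$. ∎

3.3. *Three-Player Matching Pennies.* Player 1 wants to match player 2, player 2 wants to match player 3, and player 3 wants to differ from player 1. Success pays $1$ and failure pays $-1$. The game is polymatrix. Give heads and tails the weights $(1,\frac12)$ for players 1 and 3, and $(\frac12,1)$ for player 2. The excesses of heads over tails then alternate between $(\frac12,-\frac12,\frac12)$ and its negative, and play alternates without ties between $(T,H,T)$ and $(H,T,H)$. This path lies in Jordan's stable manifold, and on it every player loses in every period.

3.4. COROLLARY. *For every $\varepsilon>0$ there is a game containing this one, and a neighborhood of it, throughout which fictitious play from uniform priors behaves as follows. Expectations converge to an equilibrium within $\varepsilon$ of equal mixing between heads and tails. Each player's equilibrium payoff is within $\varepsilon$ of $0$, but his average payoff converges to a number within $\varepsilon$ of $-1$.*

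*Proof.* As for Corollary 3.2. ∎

## 4. REDUCTION TO PERIODIC PATHS

4.1. DEFINITIONS. Subtracting the first row of $G_{kl}$ from all of its rows does not affect best responses. We do this throughout. At the end, the subtracted entries are added back to every row of the corresponding columns of $\hat G_{kl}$. Thus each player's first strategy always has score 0.

A *loop* of a polymatrix game is a finite sequence of profiles, together with initial score vectors, having two properties when scores are updated by (2.1). Every strategy played is the unique one with the highest score, and the final scores equal the initial scores.

4.2. PROPOSITION. *Under Assumption 2.2 there is a number $B_1$ such that, for every $\varepsilon>0$, some polymatrix game $G'$ containing $G$ has a loop with these properties. The matrix entries and initial scores are bounded by $B_1$, and each first strategy has score $0$ throughout. The frequency distribution of the loop is within $\varepsilon/2$ of $\mu$, and its profiles in $S$ occur on the original path.*

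*Proof.* Write $u(t)$ for player $k$'s scores on the original path. Choose a large $L$ from a subsequence along which the joint frequencies tend to $\mu$. By indifference, $u(L)=o(L)$ in the maximum norm. Hence there is an integer $L'=o(L)$ with $L'\ge\|u(L)-u(0)\|+1$ for every player.

Give each player two new strategies $r,r'$. The loop consists of the first $L$ profiles of the path, then $(r,\dots,r)$ repeated $L'$ times, and then $(r',\dots,r')$ once.

Let $i^*$ maximize $u(L)$. Against the old strategies, rows $r$ and $r'$ copy row $i^*$, with $1/L$ added in the matrix $G'_{k,k+1}$. Choose the initial scores so that, for $t\le L$, the score of $r$ is

$$u_{i^*}(t)+(t-L+\tfrac12)/L,$$

and that of $r'$ is 1 less. The original path is then followed, and $r$ first becomes best at $t=L$.

Choose column $r$ of $G'_{k,k+1}$ so that $L'$ plays of it make three linear changes. They move the old scores from $u(L)$ to $u(0)$, the score of $r$ to $\max u(0)+1$, and the excess of $r'$ over $r$ from $-1$ to $1/(2L')$. The maximum of the old scores is convex along this segment, so it stays below the score of $r$. The strategy $r'$ overtakes $r$ exactly at the end.

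Column $r'$ leaves the old scores alone and returns the two new ones to their initial values. Columns $r,r'$ of player $k$'s other matrices are zero. All entries are bounded in terms of $G$ and $u(0)$, and the frequency of the new profiles tends to 0 as $L\to\infty$. ∎

4.3. *Remarks.* A loop is as fragile as the path from which it came, since a perturbation of payoffs makes the scores drift. The appendix therefore follows a long repetition of the loop with a short series of *tests*. In a test, two strategies of one player are brought to a tie, so that his choice reveals the sign of the error in their score difference. Another player observes the choice and answers with strategies that reduce the error. A simultaneous move by both players then erases the record of the choice. This step has no analogue in continuous time. Correction by signs is familiar from relay control (Utkin, 1977).

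Two difficulties remain. First, every strategy needs a test and every test needs strategies, so strategies must be reused without interference. A graph with few short cycles arranges this. Second, the moves that keep time are large, whereas the corrections must be small in every direction. Chains of successively halved moves connect the two scales.

## 5. CONCLUSION

Miscoordination in Young's example is fragile as a property of one $2\times2$ game, but it is not fragile as a pattern of play. Under Assumption 2.2, a pattern of joint frequencies that fictitious play produces even once is reproduced, as closely as desired, on an open set of larger games. Thus no continuous restriction on such patterns can be obtained from genericity alone, if rarely used strategies are allowed. An argument that Jordan's second problem is negligible must limit the size or structure of the game, the initial beliefs, or the timing of moves.

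## APPENDIX

This appendix proves Theorem 2.3.

A.1. *Conventions.* Fix $\varepsilon$. Let Proposition 4.2 supply $G'$, with strategy sets $S'_k$, and a loop of length $q$. Let $M$ be a large integer, and put

$$K=\lceil(\log_2M)^2\rceil,\qquad \eta=2^{-K},\qquad \gamma=\eta^{1/2}.$$

Constants in $O(\cdot)$ may depend on $G'$ and the loop. A quantity is *negligible* if it is $O(M^{-p})$ for every $p$. In particular, $\gamma=\eta/\gamma$ is negligible, and remains so when multiplied by any power of $M$. Norms are maximum norms and their operator norms unless stated otherwise.

A.2. *Strategies and Words.* Each player has his own alphabet of *symbols*, a copy of $\mathbf Z/M\mathbf Z$. His strategies are a null strategy $0$ and the formal products $\lambda a$, where $a$ is one of his symbols and $|\lambda|\in\{1,\frac12,\dots,\eta\}$. There are $n=1+(2K+2)M$ of them. Playing $\lambda a$ adds mass $\lambda$ to $a$, and the vector $y$ of all masses is the *board*. We write $a$ for $1a$, $a/2$ for $\frac12a$, and so on.

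Player $k$ *reserves* a symbol $a_j$ for each $j\in S'_k$, and one further symbol $\tau$. These are the first $|S'_k|+1$ multiples of $2K+3$. All other symbols are *ordinary*. The strategy $j$ of $G'$ is identified with the strategy $a_j$.

With $\lambda$ ranging over powers of 2, the *words* on a symbol $a$ are

$$(\lambda a,-\lambda a,0)\ \ (\eta\le\lambda\le1),\qquad(\lambda a/2,\lambda a/2,-\lambda a)\ \ (\eta<\lambda\le1),\qquad(\eta a,0,0).$$

The last word is *special*. The others are *regular* and have total mass zero. Number the $2K+2$ forms of word, and also the $2K+2$ signed coefficients, from 1 to $2K+2$.

A.3. *The Program.* The intended play is a cycle of *rounds*. There is one *performance*, and one *test* for each non-null strategy of each player. Nine *empty* rounds separate any two successive rounds of these kinds.

For each round $\rho$, each player has an ordinary symbol $\sigma_\rho$, his *stamp*. At the start of round $\rho$, the board has mass 1 on each player's $\sigma_{\rho-2},\sigma_{\rho-1},\sigma_\rho$, and no other mass. Call $\sigma_{\rho-2}$ the *old* stamp and $\sigma_{\rho+1}$ the *new* one. To *erase* a symbol $a$ is to play $-a$, and to *write* it is to play $a$.

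In an empty round, all players erase their old stamps and then write their new ones.

In the performance, they play the loop $M^2$ times. They then erase their old stamps, write their symbols $\tau$, and write their new stamps. The masses left on reserved symbols are then struck from the board. This is bookkeeping, and is justified in A.7.

Consider the test of player $k$'s strategy $\lambda a$, where $\lambda$ has number $o$. Player $k$ is the *tester* and player $k+1$ is the *responder*. Let $(w_1,w_2,w_3)$ be word number $o$ on the responder's symbol $a+o$. The test is called regular or special according to its word.

The tester uses five ordinary *work symbols* $b,b',e,f,h$, and the responder uses five more, $c,c',d,g,m$. If $\lambda=1$ and $a$ is ordinary, put $i=0$ and $b=a$. Otherwise put $i=\lambda a$. The test has two branches:

| Step | Tester, I | Tester, II | Responder, I | Responder, II |
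|---|---|---|---|---|
| 1 | $i$ | $b$ | $d/2$ | $d/2$ |
| 2 | $e$ | $e$ | $d/2$ | $d/2$ |
| 3 | $f$ | $f$ | $c$ | $c'$ |
| 4 | $b'$ | $i$ | $g/4$ | $g/4$ |
| 5 | $-i$ | $-i$ | $g/4$ | $g/4$ |
| 6, 7 | $h/8$ | $h/8$ | $g/4$ | $g/4$ |
| 8, 9, 10 | $h/8$ | $h/8$ | $w_1,w_2,w_3$ | $0,0,0$ |
| 11, 12 | $h/8$ | $h/8$ | $0$ | $0$ |
| 13 | $h/8$ | $h/8$ | $m$ | $m$ |
| 14 | $b$ | $b'$ | $c'$ | $c$ |

All ten work symbols now have mass 1. At step 15 all players erase their old stamps. At steps 16–20 the tester and responder erase their work symbols in a fixed order. At step 21 all players write their new stamps. The remaining players play $0$ except at steps 15 and 21. The mass $\eta$ left by branch I of a special test is then struck from the board.

The two branches have the same play counts, except that the responder plays the word in branch I and three nulls in branch II. A full cycle has length $T=M^2q+O(MK)$.

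A non-null strategy is *active* in a round if it appears there in some branch. In addition, all strategies of $G'$ are active in the performance.

A.4. *Choice of Symbols.* Call $a$ and $a+o$ the *prescribed* symbols of the test above, and call the reserved symbols the prescribed symbols of the performance. For large $M$, the two prescribed symbols of a test determine the test. They cannot both be reserved, since $1\le o\le2K+2$. Hence

$$\text{two rounds have at most one prescribed symbol in common.}\tag{A.1}$$

Form a graph whose vertices are the rounds and the symbols. Join consecutive rounds, and join each round to its prescribed symbols. The stamps and the remaining work symbols are *free*. We choose them one at a time, joining each to its round, by the usual greedy method for avoiding short cycles (cf. Erdős and Sachs, 1963).

The finished graph will have $O(MK)$ edges. So, for a suitable $D=O(K)$, at most $M/3$ symbols ever have degree $D$ or more. Choose each free symbol to be an ordinary symbol of the appropriate player, with degree less than $D$ and distance more than 30 from its round. All degrees remain $O(K)$, so the distance condition excludes only $O(K^{30})$ symbols. The choice is therefore possible for large $M$. By considering the last free edge added to a cycle, we obtain

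$$\text{no cycle of length at most 30 contains a free edge.}\tag{A.2}$$

Let $V(\rho)$ consist of the symbols joined to $\rho$, together with the stamps of rounds $\rho-2$, $\rho-1$ and $\rho+1$. Each comes with an edge to one of these four rounds, its *$\rho$-edge*. By (A.2), the symbols so listed are distinct. They include every symbol that has mass or is played during $\rho$.

In each round every player *watches* one other player. In a test, the tester watches the responder and everyone else watches the tester. In other rounds, $k$ watches $k+1$. A player's *selector* for round $\rho$ is

$$\operatorname{sel}_\rho(y)=y(\sigma_{\rho-1})+y(\sigma_\rho)-y(\sigma_{\rho+1}),$$

formed from the stamps of the player he watches in $\rho$. It equals 2 before every step of round $\rho$.

A.5. LEMMA. *Let $j$ be a non-null strategy of player $k$.*

(a) *If $j$ is active in rounds $\rho\neq\rho'$, then they are at least 10 rounds apart, and $V(\rho)\cap V(\rho')$ contains no symbol of another player.*

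(b) *If $j$ is not active in $\rho$, then before every step of $\rho$ the sum of $k$'s selectors, over the rounds in which $j$ is active, is at most 1.*

*Proof.* Let $a$ be the symbol of $j$.

(a) The $\rho$-edge and $\rho'$-edge of $a$ are different, because an edge determines the round in which it makes $j$ active. If $\rho$ and $\rho'$ were fewer than 10 apart, these edges would lie on a cycle of length at most 15. By (A.2) both would be prescribed, so both rounds would be nonempty. This contradicts the spacing of nonempty rounds.

If another player's symbol $a'$ lay in both sets, the $\rho$-edges and $\rho'$-edges of $a$ and $a'$ would lie on a cycle of length at most 10. All four would be prescribed, contradicting (A.1).

(b) Expand the sum into terms $\pm y(\sigma)$. By (a), the stamps $\sigma$ in these terms are distinct, and each term has absolute value at most 1. Call a term *proper* if it arises as the stamp of one of the rounds $\rho-2,\dots,\rho+1$.

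Suppose that an improper term, with stamp $\sigma$, is nonzero, and that a second term, with stamp $\tilde\sigma$, is also nonzero. Both symbols lie in $V(\rho)$. The $\rho$-edge of $\sigma$ is different from the stamp edge that gives rise to its term. Leave $\sigma$ by its $\rho$-edge and pass along consecutive rounds to $\tilde\sigma$. Follow the stamp edge of $\tilde\sigma$, pass along consecutive rounds to $a$, and continue to the round of which $\sigma$ is the stamp. This walk has length at most 14 and avoids the stamp edge of $\sigma$, contradicting (A.2).

Hence either at most one term is nonzero, or all nonzero terms are proper. In the second case, by (a), they belong to a single selector $\operatorname{sel}_{\rho'}$. If $\rho'$ follows $\rho$, only its first term can be nonzero. If $\rho'$ is $\rho-1$ or $\rho-2$, its last term is $-1$. If $\rho'$ is earlier still, its first two terms vanish. In each case the sum is at most 1. ∎

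A.6. *Local Scores.* In each round we give every active strategy a *local score*, an affine function of the masses of other players' symbols in $V(\rho)$. The null strategy has local score 0. The strategy called for by the program will have the highest local score, and the only tie for the highest will be between $i$ and $b$ at step 1 of a test. In the formulas below, a symbol stands for its mass before the step.

We use a standard device. Suppose that some strategies, including $0$, have given *base* scores. Suppose that other strategies appear, once each, in an ordered list of rules "play $j$ if $F\ge0$," with $F$ affine. On a finite set of boards, choose $\delta_0>0$ so that no $F$ takes a value in $(-2\delta_0,0)$. Give $j$ the score $W(F+\delta_0)$, with positive weights $W$ that grow fast enough toward the top of the list. Then the first applicable rule wins, and the base scores decide if no rule applies.

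*Tests.* Before each of steps 15–21, the masses of the watched player's five work symbols and old stamp form a vertex of $[0,1]^6$ that occurs before no other step. The $\ell^1$ distance to a vertex is affine on the cube. So each non-null move at these steps has a rule that applies exactly at its step. Put these rules first. Players other than the tester and responder need no further rules.

The tester's list continues with

$$h/8\ \text{ if } g-m\ge\tfrac12;\qquad -i\ \text{ if } g-m\ge\tfrac14;\qquad f\ \text{ if } d-c-c'\ge1;\qquad e\ \text{ if } d-c-c'\ge\tfrac12.$$

These rules govern steps 6–13, 5, 3 and 2, respectively. The base scores of $i$, $b$ and $b'$ are

$$0,\qquad 4(m-c')-8(g-m),\qquad 2c+2m-1-8(g-m).$$

They take the following values:

| Step | Branch I | Branch II |
|---|---|---|
| 1 | $(0,0,-1)$ | $(0,0,-1)$ |
| 4 | $(0,0,1)$ | $(0,-4,-1)$ |
| 5 | $(0,-2,-1)$ | $(0,-6,-3)$ |
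| 14 | $(0,4,3)$ | $(0,0,1)$ |

If $i=0$, omit the rule for $-i$. If $i\ne0$, add 1 to all three base scores, so that the null strategy loses.

The responder's only base score is that of $0$. His list continues with

$$d/2\ \text{ if } e\le0;\qquad g/4\ \text{ if } f-h\ge\tfrac78;\qquad w_p\ \text{ if } b'-h\ge\tfrac{7-p}8\quad(p=1,2,3);$$

$$c\ \text{ if } h\ge b+2b';\qquad c'\ \text{ if } h\ge f;\qquad m\ \text{ if } h\ge\tfrac78.$$

Omit the rules for null letters, and omit the rule for $w_1$ if $w_1=w_2$. The mass $h$ is 0 before steps 1–6 and is $(p-6)/8$ before step $p=7,\dots,14$. Substitution gives the responder's columns in A.3.

*Empty rounds.* Erase if the watched old stamp has mass 1, and write if it has mass 0.

*The performance.* Give $j\in S'_k$ the local score

$$F_j=1+(\text{initial score of }j\text{ in the loop})+\sum_{l\ne k}\sum_{j'\in S'_l}G'_{kl}(j,j')\,y(a_{j'}).$$

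The largest of these is at least 1, because the first strategy has score 0 in the loop. Let $j_0$ be $k$'s opening move in the loop. Let $\sigma$ and $\tau$ be the watched player's old stamp and extra reserved symbol, and put

$$x=\frac1{M^2q}\sum_{j'\in S'_{k+1}}y(a_{j'})-y(\tau).$$

Give the three closing moves, in order, the local scores

$$F_{j_0}+x-1+\frac1{2M^2q},\qquad W(1-2y(\sigma)),\qquad 2W(1-2x-2y(\sigma)),$$

where $W=B_1+3$. The first is below $F_{j_0}$ until the repetitions end, and then exceeds every $F_j$. The other two are negative until their own steps, when they win.

In every round, multiply constant terms by the mass of the watched stamp $\sigma_\rho$, which is 1 throughout the round. The local scores are now linear. Their coefficients are bounded by a number $B_2$ that depends only on $B_1$. Apart from the intended ties, the winning margins are at least a positive constant times $M^{-2}$.

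A.7. *Nominal Scores.* Put $\Lambda=(3N+12)B_2+1$. The *nominal score* of the null strategy is $2\Lambda$. That of any other strategy $j$ is

$$\sum_{\rho:\ j\text{ active in }\rho}\bigl(\Lambda\operatorname{sel}_\rho(y)+\text{local score of }j\text{ in }\rho\bigr).$$

Let $H$ be the matrix of these linear functions for player $k$, with a zero row for the null strategy. Its columns are indexed by the other players' symbols. By Lemma A.5(a), its entries are bounded by $\Lambda+B_2$, which depends on neither $\varepsilon$ nor $M$.

If $j$ is active in the current round, Lemma A.5(a) shows that its nominal score is $2\Lambda$ plus its local score.

If $j$ is inactive, its nominal score is at most $\Lambda+(3N+12)B_2=2\Lambda-1$. This uses Lemma A.5(b) and the fact that the total absolute mass on the symbols it reads is at most $3N+12$. The large masses in the performance do not matter here, because only strategies active in the performance read reserved symbols.

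Hence the nominal scores enforce the program, with the same ties and with margins of order at least $M^{-2}$. Moreover, $H$ annihilates the vector struck from the board after the performance. Indeed, the loop restores every $F_j$, and $x$ returns to 0.

Let $A^0$ denote player $k$'s payoff matrices in which the column of $\lambda a$ is $\lambda$ times column $a$ of $H$, and the null columns are zero.

A.8. *Payoffs.* Fix player $k$ and index his $n-1$ tests by $\nu$. For a score vector $u$, put $(Zu)_\nu=u(i_\nu)-u(b_\nu)$. The pairs $(i_\nu,b_\nu)$ form a tree of depth 2 rooted at the null strategy. The strategies $a$ with $a$ ordinary have depth 1, and all other non-null strategies are leaves. Thus $Z$ is invertible on the vectors whose null coordinate is 0, and $\|Z^{-1}\|\le2$. Subscripts $r$ and $s$ denote the regular and special coordinates.

Put $\theta=M^{-5}$. Choose $(N-1)M$ regular tests of strategies whose coefficient is not 1. The corresponding rows of $ZH$ form a square matrix. Raise to $\theta$ each of its singular values that is below $\theta$. Since these strategies are leaves, this can be done by changing only their own rows of $H$, by at most $\theta$ in each entry. Call the result $H'$, and put $P=-ZH'$.

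The matrix $P_r$ has a left inverse whose norm is polynomially bounded in $M$. Hence there is a polynomially bounded matrix $X$ with

$$P_s-XP_r=I_+.$$

Here $I_+$ sends each symbol of player $k+1$ to the unit vector of the special test whose word is on that symbol, and sends all other symbols to 0. We describe $z\in\mathbf R^{n-1}$ by the coordinates

$$z_r\qquad\text{and}\qquad\zeta=z_s-Xz_r.$$

For each regular test $\nu$, let $D_\nu$ be the vector with $z_r$ equal to $\gamma$ times the $\nu$th unit vector, and with $\zeta=0$. It is negligible. For a symbol $a$ of player $k+1$, write $D_{\lambda a}$ and $D'_{\lambda a}$ for the vectors of the tests with words $(\lambda a,-\lambda a,0)$ and $(\lambda a/2,\lambda a/2,-\lambda a)$. Define

$$\alpha(a)=0,\qquad\alpha(\lambda a/2)=\tfrac12\alpha(\lambda a)+D_{\lambda a}-D'_{\lambda a},\qquad\alpha(-\lambda a)=-\alpha(\lambda a)-2D_{\lambda a}$$

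for positive $\lambda$. Put $\alpha=0$ on null strategies and on the strategies of other players. All values of $\alpha$ are negligible. Their sum over the word of a regular test $\nu$ is $-2D_\nu$, and

$$\tfrac12\alpha(\eta a)=\sum_{\eta<\lambda\le1}\frac\eta\lambda\,(D_{\lambda a}-D'_{\lambda a}).\tag{A.3}$$

Let $A^1$ have zero null columns, and let its column $\lambda a$ be $\lambda H'_{\cdot a}+Z^{-1}\alpha(\lambda a)$. The *mean counts* of a round are its play counts averaged over its branches. Let $\bar N$ be their sum over a cycle, and let $v=A^1\bar N$ be the resulting change in $k$'s scores.

The net mass added by $\bar N$ is the vector struck after the performance, plus $\eta/2$ on every symbol. By A.7, $v=O(\theta M^2)$. For $j\in S_k$ the entry $v_j$ is negligible, since row $j$ of $H$ was not changed.

We remove this drift by altering the matrix against player $k+1$. If $j\notin S_k$, subtract $v_j/T$ from every entry of row $j$. If $j\in S_k$, subtract from row $j$ the vector

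$$v_j\,\chi\big/\langle\chi,\bar N_{k+1}\rangle,$$

where $\chi$ assigns to each strategy 1 minus the mass that it adds to the symbols $a_{j'}$, $j'\in S'_{k+1}$. The denominator is $T-M^2q-|S'_{k+1}|\eta/2\ge1$. Call the resulting matrices $A$. Then

$$A\bar N=0,\qquad A-A^0=O(\theta)\ \text{entrywise},$$

and $A$ agrees exactly with $G$ on the original strategies, where $\alpha$ and $\chi$ vanish.

Give branch I the sign $\omega=1$ and branch II the sign $\omega=-1$. Relative to its mean counts, a test changes $Z$ times player $k$'s scores as follows.

(i) A regular test $\nu$ of player $k$ adds $-\omega D_\nu$. It moves $z_\nu$ by $-\omega\gamma$, and moves no other coordinate of $(z_r,\zeta)$.

(ii) A special test $\nu$ of player $k$, with word on $a$, adds $\omega\bigl(-\frac\eta2P_{\cdot a}+\frac12\alpha(\eta a)\bigr)$, plus a negligible multiple of $\eta$ due to $\chi$. It therefore moves $\zeta$ by $-\omega\eta/2$ times the $\nu$th unit vector, up to a negligible multiple of $\eta$. By (A.3), it moves the regular coordinates with words on $a$ by at most $\gamma/2$, and no others, up to a negligible multiple of $\gamma$.

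(iii) Another player's test has no effect, unless it is special and its responder is not $k$. In that case it adds $-\omega\frac\eta2P_{\cdot a}$ for a symbol $a$ not belonging to $k+1$. This leaves $\zeta$ unchanged and moves $z_r$ by a negligible multiple of $\gamma$.

A.9. *Initial Scores.* Define reference scores $\bar u_\rho$ at the starts of rounds by letting $\bar u_{\rho+1}-\bar u_\rho$ be $A$ times the mean counts of $\rho$. They are periodic because $A\bar N=0$. Choose their initial value so that the null coordinate is $2\Lambda$ and

$$(Z\bar u_\rho)_\nu=0\quad\text{when }\rho\text{ is test }\nu.$$

This is one condition on each coordinate of $Z\bar u_0$.

The difference between the reference and nominal scores varies by $O(\theta M^2)$ over a cycle. Its $\nu$th coordinate under $Z$ vanishes at test $\nu$, where the nominal scores are tied. The difference is therefore $O(M^{-3})$ at every round.

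Give each player $n'$ further strategies, whose payoffs are those of his null strategy minus 1. They are strictly dominated. Player $k$'s payoffs against the new strategies of $k+1$, in his $n$ earlier rows, are $1/n'$ times the vector

$$\bar u_0-2\Lambda\mathbf 1-(\text{the sum of all columns of }A).$$

In those rows, his matrix entries against the other players' new strategies are zero. Take $n'$ large enough that all these entries are at most 1 in absolute value.

After undoing the normalization in 4.1, we obtain $\hat G$. It contains $G$, and its payoffs have a bound $B$ independent of $\varepsilon$. Uniform priors give the first $n$ strategies the initial scores $\bar u_0$, up to a common constant.

A.10. *Play Follows the Program.* Fix $M$ large, and consider any game whose payoffs differ from those of $\hat G$ by at most $\kappa$. For small $\kappa$ the dominated strategies are never played.

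The perturbation changes an initial score by at most $t_0\kappa$. It changes the one-period increment of a score by at most $2N\kappa$, because payoffs are multilinear and each expectation moves by at most $2/(t_0+t+1)$ in $\ell^1$. Its effect over any one cycle can thus be made arbitrarily small by the choice of $\kappa$. A small change in the initial weights has a similarly small effect on the initial scores.

For each player let $z=Z(u-\bar u_\rho)$, where $u$ is his actual score vector at the start of the current round $\rho$. Put $\beta=2\gamma\|X\|$, which is negligible. We show by induction on rounds that play follows the program and that

$$\|z_r\|\le2\gamma,\qquad\|\zeta\|\le\beta+\eta.\tag{A.4}$$

Suppose that (A.4) holds for all players at the start of a round. Then $z$ is negligible. As long as play follows the program, actual and nominal scores differ during the round by $O(M^{-3})$, up to a common constant. This is smaller than the margins in A.7, so play follows the program throughout the round. In test $\nu$, the tester's score difference between $i$ and $b$ at step 1 is exactly $z_\nu$. Hence the branch satisfies $\omega z_\nu\ge0$.

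Consider a regular coordinate $z_\nu$. Its own test moves it by $\gamma$ toward zero, possibly past zero, leaving absolute value at most $\gamma$. By (i)–(iii), all other changes before its next test, including the perturbation, total at most $3\gamma/4$ when $M$ is large and $\kappa$ is small. This preserves the first bound.

Consider a special coordinate $\zeta_\nu$. We have $|z_\nu-\zeta_\nu|\le\beta$. If $|\zeta_\nu|>\beta$, its test therefore moves it by $\eta/2$ toward zero. Otherwise the test moves it by $\eta/2$ in some direction. Either way, this move leaves $|\zeta_\nu|\le\beta+\eta/2$. All other changes before its next test, including the error in (ii) and the perturbation, total at most $\eta/4$. This preserves the second bound.

The initial value of $z$ is arbitrarily small, so the same estimates apply before the first occurrence of each test. The induction is complete.

A.11. *Convergence.* Let $\xi(J)\in[-1,1]^{N(n-1)}$ list the average sign of each test during the first $J$ cycles. The joint frequencies after $J$ cycles are an affine function of $\xi(J)$. Write $p(\xi)$ for their marginals.

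Let $\Phi(\xi)$ list, for each player $k$, the vector $TZ\pi_k(\cdot,p_{-k}(\xi))$ in the perturbed game. By (A.4), score differences among the first $n$ strategies are bounded. Expectations differ from $p(\xi(J))$ by $O(1/J)$. Hence

$$\Phi(\xi(J))=O(1/J).$$

For $\hat G$ itself, $\Phi$ is linear, and its columns are given by (i)–(iii). In the coordinates $(z_r,\zeta)$ of all players it is block triangular. Its diagonal blocks are $-\gamma I$ and $-\frac\eta2(I+E)$, where $E$ is negligible, so it is invertible.

For small $\kappa$, the perturbed map is $C^1$-close to this linear map on the cube. Thus there is $C$ such that

$$\|\xi-\xi'\|\le C\,\|\Phi(\xi)-\Phi(\xi')\|$$

throughout the cube. It follows that $\xi(J)$ converges, with error $O(1/J)$, to the unique zero $\xi^*$ of $\Phi$ in the cube.

At $p(\xi^*)$ each player is indifferent among his first $n$ strategies. His other strategies are dominated and have probability zero. So $p(\xi^*)$ is a Nash equilibrium. Cycles have a fixed length, so expectations and joint frequencies converge with error $O(1/t)$, to limits that do not depend on tie-breaking. This proves (a).

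Repetitions of the loop occupy the fraction $M^2q/T$ of each cycle, which exceeds $1-\varepsilon/2$ for large $M$. Together with Proposition 4.2, this proves (b). Outside those repetitions, at least one player at each step uses a strategy not in $G$. This proves (c). ∎
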